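\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Underdamped stochastic thermodynamic engines in contact with\\ a non-Gaussian memoryless bath: exact limits on power and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the maximum power that an inertial particle can draw from a periodically varying memoryless bath, when it is steered without feedback by a potential of unrestricted shape and stiffness. The bath may involve nonlinear friction, non-Gaussian noise and collisions, and need not have a temperature. It is assumed to act on the velocity alone, as a smooth, dissipative and reflection-symmetric jump diffusion that cannot remove entropy infinitely fast. The maximum is given by a min--max formula over velocity distributions, and a family of Clausius-type inequalities gives the exact trade-off between power and efficiency. For linear friction and additive white noise of given intensity, Gaussian noise yields strictly less power than any other. Sparse shot noise of constant intensity, from which harmonic traps draw nothing, can be converted to work almost entirely.
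\end{abstract}

\maketitle

The second law limits the work that an environment can yield, but does not say how quickly that work can be collected. Curzon and Ahlborn \cite{CA} obtained a rate by postulating a law of heat transfer. Stochastic thermodynamics \cite{Sekimoto} replaces the postulate with a model of the bath, and so turns the search for maximum power into a problem of optimal control \cite{SS}.

For inertial particles in a Langevin bath at low friction, this problem was solved for two temperatures with harmonic \cite{DKL} and power-law \cite{CCFQ} traps. Movilla Miangolarra, Fu, Taghvaei, Chen and Georgiou \cite{source} allowed any periodic temperature $T(t)$. For a harmonic trap with friction coefficient $\gamma$ they found the maximum power
\begin{equation}\label{eq:var}
\gamma\Var(\sqrt T)=\gamma\Big(\overline{T}-\overline{\sqrt T}^{\,2}\Big).
\end{equation}
Here and below, a bar denotes the average over a period, and the mass and Boltzmann's constant are set to one.

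These solutions rely on the velocity remaining Maxwellian, so that one effective temperature describes the state. This fails when the bath acts through discrete collisions, shot noise or nonlinear friction. Engines driven by non-Gaussian noise have been analyzed for particular traps and protocols \cite{KSH,LP,Maj}, and anharmonic traps are known to respond to features of the noise that harmonic traps miss \cite{LP}. General trade-off relations \cite{SST,DS} bound the power in terms of entropy production, but do not identify what a given bath can deliver.

In the present work we answer this question for the dynamics
\begin{subequations}\label{eq:model}
\begin{align}
dX_t={}&v_t\,dt,\\
dv_t={}&-\nabla_xU(t,X_t)\,dt+b(t,v_t)\,dt+\sigma(t,v_t)\,dB_t\nonumber\\
&+\int J(t,v_{t^-},y)\,\tilde\Pi(dt,dy),
\end{align}
\end{subequations}
with $X_t,v_t\in\mR^d$. The bath consists of the friction $b$, a Brownian motion $B_t$ with amplitude $\sigma$, and jumps $J$ driven by a compensated Poisson measure $\tilde\Pi$ of intensity $dt\,\Lambda(dy)$. The control is the potential $U$, which is fixed in advance. Under assumptions (A1)--(A4) below, the supremum of the power is
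\[
\calP^*=\min_{c\ge0}\overline{\Phi_t(c)},
\]
where $\Phi_t(c)$ is the largest rate at which the bath can raise the free energy, at reference temperature $c$, of a velocity distribution. The same function determines the trade-off between power and efficiency. Among additive white noises, \eqref{eq:var} turns out to be the worst case.

The maximal gain of free energy is a familiar quantity. It is the work that can be distilled from a quantum channel \cite{NG}, also called its thermodynamic capacity \cite{FBB}. Related expressions govern Markov chains to which a controller may add transitions \cite{HZE,PSK}. In those settings the controller has an auxiliary thermal reservoir and can use it to prepare the optimal state. The engine \eqref{eq:model} has no second reservoir and no ancilla. It cannot be disconnected from the bath, and its force cannot depend on the velocity. Our main contribution is to show that the bound can be approached nonetheless, by using the position of the particle as a memory. The idea of storing entropy in a memory comes from information engines \cite{MJ}. The construction also draws on the controllability of frictionless Liouville equations \cite{KPS}, and the multiplier $c$ plays the same role as in \cite{source}.

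\section{Energetics and assumptions on the bath}

The bath has generator
\begin{align*}
L_t\varphi={}&b\cdot\nabla\varphi+\tfrac12\sigma\sigma^{\!\top}\!:\nabla^2\varphi\\
&+\int[\varphi(v+J)-\varphi(v)-J\cdot\nabla\varphi(v)]\,\Lambda(dy).
\end{align*}
We write $P_{r,t}$ for the transition kernel of the velocity when $U=0$. The kinetic energy is $K=|v|^2/2$, the entropy of a density is $S(f)=-\int f\log f$, and $M_\theta\propto e^{-K/\theta}$ is the Maxwellian at temperature $\theta$.

Let $\calF$ be the set of probability densities $f$ on $\mR^d$ for which $-\log f$ is $C^2$, has bounded Hessian, and grows at least quadratically. For $f\in\calF$, the rates at which the bath supplies heat and entropy are
\[
q_t(f)=\int fL_tK\,dv,\qquad s_t(f)=-\int fL_t\log f\,dv.
\]
For $c\ge0$ we define
\begin{equation}\label{eq:Phi}
\Phi_t(c)=\sup_{f\in\calF}\big[q_t(f)-c\,s_t(f)\big].
\end{equation}
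This function is convex in $c$. It is nonnegative, as the choice $f=M_c$ shows for $c>0$, while $\Phi_t(0)=\sup_vL_tK\ge L_tK(0)\ge0$.

We make four assumptions.
\begin{itemize}
\item[(A1)] \emph{Regularity.} The coefficients have period $t_f$ and are smooth in $v$. They and their $v$-derivatives are continuous in $t$, apart from finitely many jump times per period; for $J$, continuity is meant in $L^2(\Lambda)$. The values at $v=0$ and each $v$-derivative of positive order are bounded, by a constant for $b$ and $\sigma$, and by a function in $\bigcap_{2\le p<\infty}L^p(\Lambda)$ for $J$.
\item[(A2)] \emph{Dissipativity.} For some $a,\kappa>0$, we have $L_tK\le a-\kappa K$ and $L_t(K^2)\le a-\kappa K^2$.
\item[(A3)] \emph{Finite rate of entropy removal.} For some $c_0>0$, we have $\sup_t\Phi_t(c_0)<\infty$.
\item[(A4)] \emph{Symmetry.} $L_t$ commutes with each reflection $v_i\mapsto-v_i$.
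\end{itemize}
Functions invariant under all these reflections will be called \emph{even}.

In view of (A2), assumption (A3) holds if $s_t(f)\ge-C(1+\int Kf)$. Integration by parts gives this bound for every diffusion satisfying (A1), and jumps that do not depend on $v$ only add a relative entropy to $s_t$. We show in Section~\ref{sec:power} that (A3) also holds for thermal baths with temperature bounded away from zero.

We use the following standard consequences of (A1) \cite{Kunita}. With a Lipschitz force, solutions are unique, propagate moments of every order $p\ge2$, and obey the Gronwall stability estimates in $L^p$. For $\varphi\in C_c^\infty$, the function $u_r=P_{r,t}\varphi$ has bounded $v$-derivatives and solves $\partial_ru_r+L_ru_r=0$.

Throughout, the initial law is fixed and has finite entropy and finite fourth moments. A \emph{protocol} is a deterministic potential, piecewise $C^1$ in time with jumps allowed, such that $U$ and $\partial_tU$ are $C^2$ in $x$ with Hessians bounded on bounded time intervals. It is \emph{admissible} if it confines the particle,
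\[
\sup_{t\ge0}\mE\big(|X_t|^2+|v_t|^2+|U(t,X_t)|\big)<\infty.
\]
The mean heat current is $\dot\calQ(t)=\mE L_tK(v_t)$. By the first law, the work delivered up to time $\tau$ differs from $\int_0^\tau\dot\calQ\,dt$ by a bounded change in energy. The power is therefore the long-time average of $\dot\calQ$. Our upper bounds hold for the upper limit of this average, and our lower bounds for the lower limit.

To discuss efficiency, we split the period into intervals $I_1,\dots,I_m$, repeated periodically, which we call \emph{phases}. A vector $Q\in\mR^m$ is \emph{attainable} if, for every $\delta>0$, some admissible protocol satisfies
\[
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau 1_{I_i}(t)\,\dot\calQ(t)\,dt\ge Q_i-\delta,\quad i=1,\dots,m.
\]
The attainable set is closed, and it is stable under lowering any coordinate.

\section{Analysis of maximum power}\label{sec:power}

We first derive a balance between heat and entropy in which the potential does not appear. Let $\rho_t$ be the law of $(X_t,v_t)$.

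\begin{lemma}\label{lem:balance}
For every protocol, every $c>0$ and all $r<t$,
\begin{equation}\label{eq:balance}
\int_r^t\dot\calQ\,dt'-c\big[S(\rho_t)-S(\rho_r)\big]\le\int_r^t\Phi_{t'}(c)\,dt'.
\end{equation}
\end{lemma}

\begin{proof}
Consider first the velocity alone, with $U=0$. For a law $\mu$ of finite energy, put $F_c(\mu)=\int K\,d\mu-cS(\mu)$. The variational formula for relative entropy \cite{DE} reads
\[
F_c(\mu)=\sup_u\Big[\int u\,d\mu-c\log\int e^{(u-K)/c}dv\Big],
\]
where $u$ may range over bounded functions or over $C_c^\infty$.

Take $u\in C_c^\infty$ and set $u_r=P_{r,t}u$, $Z_r=\int e^{(u_r-K)/c}dv$ and $f_r=e^{(u_r-K)/c}/Z_r$. Then $f_r\in\calF$, and $u_r$ equals $K+c\log f_r$ up to a constant. Hence
\[
-c\frac{d}{dr}\log Z_r=\int f_rL_ru_r=q_r(f_r)-cs_r(f_r)\le\Phi_r(c).
\]
We integrate this inequality, use $\int u\,d(\mu P_{r,t})=\int u_r\,d\mu$, and take the supremum over $u$. The result is
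\begin{equation}\label{eq:free}
F_c(\mu P_{r,t})\le F_c(\mu)+\int_r^t\Phi_{t'}(c)\,dt'.
\end{equation}

Now suppose that $S(\rho_r)$ is finite, and approximate \eqref{eq:model} by splitting. On each time step of length $h$, apply $x\mapsto x+hv$, then $v\mapsto v-\int\nabla_xU(t',x)dt'$, and then run the bath with $x$ frozen. The first two maps preserve volume, and hence entropy. To the third step we apply \eqref{eq:free} conditionally on $x$. Summing over the steps gives \eqref{eq:balance} for the split process.

As $h\to0$, the split process converges to \eqref{eq:model} in $L^2$, uniformly on $[r,t]$, by Gronwall's inequality. The heat converges because $L_tK$ is continuous in $v$ with at most quadratic growth. Entropy is upper semicontinuous under weak convergence with bounded second moments, so \eqref{eq:balance} passes to the limit. Finally, the case $r=0$, $c=c_0$ shows that the entropy is finite at all times.
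\end{proof}

Under an admissible protocol $S(\rho_t)$ is bounded above. By Lemma~\ref{lem:balance}, the power is then at most $\overline{\Phi_t(c)}$ for every $c>0$. For $c=0$ the same bound follows from $\dot\calQ\le\sup_vL_tK$.

For the opposite inequality, define a \emph{velocity cycle} to be a piecewise constant map $t\mapsto f_t\in\calF$ whose period is a multiple of $t_f$. No equation of motion is imposed on it. Averaging over its period, we set
\[
\bar q_i=\overline{1_{I_i}(t)\,q_t(f_t)},\qquad\bar s=\overline{s_t(f_t)}.
\]
The central step is the following statement, which is proved in Section~\ref{sec:protocols}.

\begin{proposition}\label{prop:main}
If a velocity cycle has $\bar s<0$, then $\bar q=(\bar q_1,\dots,\bar q_m)$ is attainable.
\end{proposition}

Cycles with $\bar s<0$ exist, since (A2) gives $s_t(M_\theta)=q_t(M_\theta)/\theta<0$ for large $\theta$. Cycles can also be concatenated, so the closure $\mathcal R$ of the set of pairs $(\bar q,\bar s)$ is convex. Every point of $\mathcal R$ with $\bar s\le0$ is therefore a limit of cycles with $\bar s<0$, and its $\bar q$ is attainable.

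Let $w(t)$ equal $w_i>0$ on $I_i$. For $c\ge0$,
\[
\sup_{\mathcal R}\,(w\cdot\bar q-c\bar s)=\overline{w(t)\,\Phi_t(c/w(t))}.
\]
Indeed, the functions of $t$ in \eqref{eq:Phi} are piecewise continuous, so countably many $f$ suffice in the supremum. Finite maxima are approximated by piecewise constant selections, and monotone convergence gives the equality. The constraint $\bar s\le0$ is strictly feasible, so Lagrange duality on $\mathcal R$ yields
\begin{equation}\label{eq:duality}
\sup_{\mathcal R,\ \bar s\le0}w\cdot\bar q=\min_{c\ge0}\overline{w(t)\,\Phi_t(c/w(t))}.
\end{equation}
With one phase and $w=1$, this matches the upper bound.

\begin{theorem}\label{thm:power}
Under (A1)--(A4), the supremum of the power over admissible protocols is
\begin{equation}\label{eq:maxP}
\boxed{\ \calP^*=\min_{c\ge0}\ \frac1{t_f}\int_0^{t_f}\sup_{f\in\calF}\big[q_t(f)-c\,s_t(f)\big]\,dt.\ }
\end{equation}
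It also equals the supremum of $\overline{q_t(f_t)}$ over velocity cycles with $\bar s\le0$.
\end{theorem}

The formula identifies the baths that yield no work. By \eqref{eq:free}, $\overline{\Phi_t(c)}=0$ with $c>0$ forces the unique minimizer $M_c$ of $F_c$ to be stationary. For the converse, let $f\in\calF$. Gibbs' inequality $S(fP_{r,t})\le-\int\log f\,d(fP_{r,t})$ and Dynkin's formula give
\begin{equation}\label{eq:short}
\begin{split}
S(fP_{r,t})-S(f)&\le\int_r^ts_{t'}(f)\,dt'+o(t-r),\\
\int K\,d(fP_{r,t}-f)&=\int_r^tq_{t'}(f)\,dt'+o(t-r).
\end{split}
\end{equation}
If $M_c$ is stationary, then $F_c$ cannot increase, and \eqref{eq:short} gives $\Phi_t(c)=0$. Thus \emph{the maximum power is positive unless one fixed Maxwellian is stationary at all times, or $L_tK\le0$ for almost all $t$.}

The same argument applies to a frozen generator. If each $L_t$ preserves $M_{T(t)}$, then $\Phi_t(T(t))=0$. Convexity gives $\Phi_t\le a$ on $[0,T(t)]$, which verifies (A3) when $\inf T>0$.

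The function $\Phi_t$ is also additive over independent baths that act on separate coordinates. Product densities give one inequality, and conditioning on the remaining coordinates gives the other. Hence $n$ particles in independent copies of a bath have maximum power $n\calP^*$, even when arbitrary interaction potentials are allowed.

\section{Analysis of maximum efficiency at fixed power}

Let $c(t)$ equal $c_i>0$ on $I_i$. We divide \eqref{eq:balance} by $c_i$ on each phase and sum. The entropies telescope, so every attainable $Q$ satisfies
\begin{equation}\label{eq:clausius}
\boxed{\ \sum_{i=1}^m\frac{Q_i}{c_i}\le\overline{\left(\frac{\Phi_t(c(t))}{c(t)}\right)}.\ }
\end{equation}
If the bath is thermal with temperature $c_i$ on $I_i$, the right side vanishes and this is the Clausius inequality. Other choices of $c_i$ express the cost of working at a finite rate.

Conversely, suppose that $Q$ satisfies all these inequalities. Taking $c_i=c/w_i$ gives $w\cdot Q\le\overline{w\Phi_t(c/w)}$ for all $c>0$. The right side is convex in $c$ and finite near zero, so the inequality persists at $c=0$.

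Let $\mathcal C$ be the closure of the set of vectors lying below some $\bar q$ with $(\bar q,\bar s)\in\mathcal R$ and $\bar s\le0$. This set is convex and consists of attainable vectors. If $Q\notin\mathcal C$, a vector $w$ with nonnegative entries separates them strictly. Since $\mathcal C$ is bounded above, a small perturbation makes all entries of $w$ positive, which contradicts \eqref{eq:duality}. We have proved the following.

\begin{theorem}\label{thm:region}
Under (A1)--(A4), a vector $Q$ is attainable if and only if \eqref{eq:clausius} holds for all $c_1,\dots,c_m>0$.
\end{theorem}

Consider a hot and a cold phase. An engine with power $\calP>0$ and efficiency $\eta=\calP/Q_h\in(0,1)$ has $Q_h=\calP/\eta$ and $Q_c=-(1-\eta)\calP/\eta$. Any larger pair of heats gives at least this power and this efficiency. The exact trade-off is therefore
\begin{equation}\label{eq:tradeoff}
\calP(\eta)=\inf\frac{\eta\ \overline{\Phi_t(c(t))/c(t)}}{1/c_h-(1-\eta)/c_c},
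\end{equation}
where the infimum is over $c_h,c_c>0$ that make the denominator positive. No engine of efficiency $\eta$ exceeds this power. If $\calP(\eta)>0$, then for every $\delta>0$ some engine has power at least $\calP(\eta)-\delta$ and efficiency at least $\eta-\delta$.

\section{Protocols in the low friction regime}\label{sec:protocols}

We now prove Proposition~\ref{prop:main}. The particle spends nearly all its time in one of many flat chambers with steep walls. There its velocity evolves as if it were free, up to changes of sign. At short intervals, a fast Hamiltonian stroke restores the prescribed velocity distribution. The stroke changes volume in velocity space, and compensates by moving the particle to a chamber of a different size. The logarithm of the chamber volume performs a random walk, and the condition $\bar s<0$ prevents it from drifting upward.

We put $x=\epsilon\xi$, $z=(\xi,v)$ and $U(t,x)=V(t,x/\epsilon)$. In these variables the Hamiltonian motion is accelerated by $1/\epsilon$, while the bath is unchanged. Small $\epsilon$ is thus the low friction regime. Entropies shift by a constant, so Lemma~\ref{lem:balance} applies to the law of $z$.

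\medskip\noindent\emph{Strokes.}
A \emph{frictionless map} is a finite-time solution map of $\dot\xi=v$, $\dot v=-\nabla V$, where $V$ is piecewise constant in time and smooth with bounded Hessian. The next lemma is a variant of the controllability results of \cite{KPS}, with the control at infinity that our energy estimates require. The exchange of cells in its proof follows \cite{Katok,BG}, and a similar synthesis from plane waves appears in \cite{GP}.

\begin{lemma}\label{lem:stroke}
Let $\Theta$ be a volume-preserving bijection, modulo null sets, of a coordinate box in $\mR^{2d}$. There are frictionless maps $\Psi_n$ that are uniformly bounded on the box, converge to $\Theta$ in measure there, and satisfy $|\Psi_n(z)-z|\le(1+|z|)/n$ outside it.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of Lipschitz maps that are limits of frictionless maps in the norm $\sup_z|\Psi(z)|/(1+|z|)$. It is closed under composition and contains every Lipschitz limit of its members.

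The set $\mathcal S$ contains rotations of the planes $(\xi_i,v_i)$ by independent angles $\alpha_i\in[0,2\pi)$. To obtain one, give coordinate $i$ unit stiffness for a time $\alpha_i$, and then let it complete one full oscillation in the time $2\pi-\alpha_i$. It also contains the kicks produced by potentials $\tau^{-1}\beta\cos(k\cdot\xi+\vartheta)$ acting for a time $\tau\to0$. Conjugating kicks by rotations gives the flow of every Hamiltonian $\beta\cos(k\cdot z+\vartheta)$ with $k\in\mR^{2d}$. The Lie--Trotter formula converges uniformly for these vector fields, and gives the flows of all trigonometric polynomials.

Let $G\in C_c^\infty(\mR^{2d})$, and periodize it over a large centered cube. By uniform convergence of the differentiated Fourier series, the periodized flow belongs to $\mathcal S$. At time one it agrees with the flow of $G$ on the cube, and moves other points by at most $\sup|\nabla G|$. Letting the cube grow shows that the time-one map of $G$ belongs to $\mathcal S$.

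It remains to approximate $\Theta$ in measure by products of such maps supported in the box. By the weak approximation theorem \cite{Halmos}, $\Theta$ is a limit in measure of permutations of arbitrarily fine dyadic cells. Each permutation is a product of transpositions of cells that share a face. It suffices to exchange two such cells as sets, up to an arbitrarily small volume.

Their union is a rectangle in one plane $(\xi_i,v_i)$ times a box in the other variables. Inside the rectangle, choose a smooth convex curve that is symmetric about the center and encloses almost all the area. Let $\mathcal A$ be the area enclosed by the homothetic curve through a given point. The Hamiltonian flow of $\mathcal A$ has period one, and at time $1/2$ it is the reflection through the center. Take $G=G_1(\mathcal A)G_2$. Here $G_1$ is constant near zero, has slope $1/2$ on most of the enclosed range, and vanishes beyond it. The factor $G_2$ is a cutoff in the other variables that equals one on most of their box. The time-one map of $G$ performs the exchange.
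\end{proof}

\noindent\emph{Relaxation.}
We also need a relaxation estimate that is uniform in the stiffness.

\begin{lemma}\label{lem:relax}
There are $\omega_*,A_0>0$ such that, for $U=\omega^2|x|^2/2$ with $\omega\ge\omega_*$, the energy $H=K+U$ satisfies
\[
\mE H_t^2\le3e^{-\kappa(t-r)/4}\,\mE H_r^2+A_0,\qquad r\le t.
\]
\end{lemma}

\begin{proof}
Put $Y=H^2+\frac\kappa4H\,x\cdot v$, and note that $|x\cdot v|\le H/\omega$. The Hamiltonian part of the generator sends $Y$ to $\frac\kappa2H(K-U)$. Assumption (A2) gives $L_t(H^2)\le a+2aH-\kappa KH$, and (A1) gives $|L_t(H\,x\cdot v)|\le C(1+H)^2/\omega$. The drift of $Y$ is therefore at most
\[
a+2aH-\tfrac\kappa2H^2+C(1+H)^2/\omega.
\]
For large $\omega$ this is at most $C'-\frac\kappa4Y$, and $\frac12H^2\le Y\le\frac32H^2$. Gronwall's inequality completes the proof.
\end{proof}

\noindent\emph{One block of operation.}
Fix a velocity cycle with $\bar s<0$. We may regard its period as $t_f$. Let $\calD_A$ be the set of probability densities of $z$ with $\rho\le A$ and $\int|z|^4\rho\le A$.

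\begin{lemma}\label{lem:block}
Given $A,\delta>0$, there are $\epsilon\le1/\omega_*$ and a protocol whose duration $\tau$ is a multiple of $t_f$, with the following properties. For every initial density in $\calD_A$, the mean heat absorbed in phase $i$ is at least $\tau(\bar q_i-\delta)$, and the final state has $\mE|z|^4\le8A_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: Discretization.}
Choose a periodic grid $0=t_0<t_1<\cdots$, with $p$ steps per period, that includes the break points of the bath, the phases and the cycle. Let $f_k$ be the value of the cycle on $(t_k,t_{k+1})$, averaged over all reflections. Put $g_k=f_kP_{t_k,t_{k+1}}$. This law is even and has all moments. By \eqref{eq:free} and (A3), it has a density with finite entropy.

Averaging over reflections does not change the heat absorbed in a step, and does not increase the entropy gained. Indeed, it adds to the entropy the mutual information between a random reflection and the velocity, and the bath cannot increase that information.

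Let $Q_i^\circ$ be the sum of $\int K(g_k-f_k)$ over the steps of one period that lie in phase $i$. By \eqref{eq:short}, a fine grid gives $Q_i^\circ\ge t_f(\bar q_i-\delta/2)$ and $\sum_{k=0}^{p-1}[S(g_k)-S(f_k)]<0$. We can therefore choose a truncation $\hat g_k=\min(g_k,g_{\max})$ and a number $\lambda>0$ such that
\begin{equation}\label{eq:drift}
\sum_{k=0}^{p-1}\Big[\int f_k\log f_k-\int g_k\log\hat g_k+\lambda\Big]\le0.
\end{equation}
The integrals $\int f_k\log^2f_k$ and $\int g_k\log^2\hat g_k$ are finite. For the latter, use $g\log^2g\le C\sqrt g$ for $g\le1$, together with the moments of $g_k$.

\emph{Step 2: An ideal engine.}
The engine will work for $N$ periods, with $N$ large. Write $\Box_R=[-R,R]^d$ and take $R=N^{1/(4d+8)}$. For integers $-N^2\le\ell\le N^{4/5}$, choose disjoint closed coordinate cubes $\Omega_\ell$ with centers $o_\ell$ and volumes $(2R)^de^{\lambda\ell}$, where $\Omega_0=\Box_R$. These are the chambers. They fit in the interior of a cube $\Box_{R'}$ with $\log R'=O(N^{4/5})$.

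Let $g_{-1}=\hat g_{-1}$ be the uniform density on $\Box_R$. For $0\le k<Np$, choose an isomorphism $\psi_k$ of probability spaces that takes $g_{k-1}$ to $f_k$ and commutes with the reflections. To do so, identify both laws, conditioned on the positive orthant, with Lebesgue measure on the circle. Insert a rotation of the circle, to be fixed below, and extend by symmetry. Define
\[
\Delta_k(v)=\Big\lceil\frac1\lambda\log\frac{f_k(\psi_kv)}{\hat g_{k-1}(v)}\Big\rceil.
\]
Let $D_k$ consist of the points $(\xi,v)$ such that $\xi$ lies in a chamber $\Omega_\ell$, $g_{k-1}(v)>0$, both $v$ and $\psi_kv$ lie in $\Box_R$, and $\ell'=\ell+\Delta_k(v)$ is a chamber index. On $D_k$, set
\begin{equation}\label{eq:lift}
\Theta_k(\xi,v)=\Big(o_{\ell'}+\Big[\frac{f_k(\psi_kv)}{g_{k-1}(v)}\Big]^{1/d}(\xi-o_\ell),\ \psi_kv\Big).
\end{equation}
The new position lies in $\Omega_{\ell'}$. The map is injective, since its value determines $v$, then $\ell$, then $\xi$. It preserves volume, because $\psi_k$ multiplies velocity volume by $g_{k-1}(v)/f_k(\psi_kv)$.

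The complements of $D_k$ and of its image in $\Box_{R'}\times\Box_R$ have equal volume. So $\Theta_k$ extends to a volume-preserving bijection of this box, and we let it be the identity outside. The extracted energy $e_k=K-K\circ\Theta_k$ satisfies $|e_k|\le dR^2/2$.

The \emph{ideal process} $(\ell,v)$ starts with $\ell=0$, and is killed at once unless $z\in\Omega_0\times\Box_R$. At time $t_k$ it jumps to $(\ell+\Delta_k(v),\psi_kv)$ if the conditions defining $D_k$ hold, and is killed otherwise. Between these times, $v$ follows the bath with $U=0$. Let $\calG$ be the event that the process survives and that
\begin{equation}\label{eq:good}
\begin{split}
\sum_ke_k&\ge N\sum_iQ_i^\circ-2N^{3/4},\\
\int_0^{Nt_f}1_{I_i}L_tK(v_t)\,dt&\le NQ_i^\circ+N^{3/4}\quad\text{for all }i.
\end{split}
\end{equation}

To estimate its probability, first take $z$ uniform on $\Omega_0\times\Box_R$, ignore the killing, and choose the circle rotations independently and uniformly. Up to signs, the velocity paths on the intervals $(t_k,t_{k+1})$ are then independent, with initial law $f_k$ and final law $g_k$. Consider the partial sums of the following quantities: $\log f_k$ at the start of an interval, $\log\hat g_k$ at its end, the increment of $K$ across it, and the integral of $1_{I_i}L_tK$ over it. Their variances are bounded. By Kolmogorov's inequality, all these partial sums stay within $N^{3/4}$ of their means, except with probability $O(N^{-1/2})$. Since all moments are finite, the velocities at all the endpoints lie in $\Box_R$, with an exceptional probability of at most the same order.

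Outside these exceptional events, \eqref{eq:drift} gives $-CN\le\ell\le CN^{3/4}$ throughout, so the process survives. Moreover, $\sum_ke_k$ is within $dR^2/2$ of the sum of the increments of $K$, so \eqref{eq:good} holds. We may thus fix the rotations so that $\mP(\calG^c)=O(N^{-1/2})$ for the uniform initial law. For any initial density in $\calD_A$, it follows that
\begin{equation}\label{eq:fail}
\mP(\calG^c)\le A(2R)^{2d}O(N^{-1/2})+AR^{-4}=O(R^{-4}).
\end{equation}

\emph{Step 3: The potentials.}
Fix a smooth $\hat V\ge0$ that vanishes on $\Box_1$ and equals $|\xi|^2$ far away. Put $V_0=R'^2\hat V(\xi/R')$ and $H_0=K+V_0$. Then $V_0\le C|\xi|^2$ and $|\xi|^2\le CR'^2+V_0$, with $C$ independent of $N$. Also, $H_0-H_0\circ\Theta_k=e_k$.

For $n\ge1$, surround the chambers by slightly larger disjoint cubes $\Omega_\ell^n\subset\Box_{R'}$. Choose smooth, compactly supported walls $0\le V_n\le dn$ such that, on each $\Omega^n_\ell$,
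\[
V_n(\xi)=\tfrac12\sum_i\chi_i(\xi_i)^2.
\]
Here $\chi_i$ is smooth and vanishes on the corresponding edge of $\Omega_\ell$, and $\chi_i^2=2n$ at both ends of the edge of $\Omega_\ell^n$. Let $\Gamma_n$ be the union of the support of $V_n$ and the shells $\Omega_\ell^n\setminus\Omega_\ell$. We make the walls so thin that $\Gamma_n$ has volume at most $e^{-n^3}$.

At time $t_k$ we run the potential that generates the $n$th approximation $\Psi_{k,n}$ of $\Theta_k$ in Lemma~\ref{lem:stroke}. This stroke takes a time proportional to $\epsilon$. We then hold $V=V_0+V_n$ until $t_{k+1}$. Let $Z_k^-$ and $Z_k^+$ be the states before and after the stroke, and let $Z_{Np}^-$ be the state at time $Nt_f$. The bath remains on during the stroke. Gronwall's inequality in the fast time $t/\epsilon$ gives
\[
\mE|Z_k^+-\Psi_{k,n}(Z_k^-)|^4\le C_n\epsilon\,\mE(1+|Z_k^-|^4).
\]
The integral of $\mE(1+K)$ over the stroke obeys the same bound. We choose $\epsilon=\epsilon_n\to0$ with $C_n\epsilon_n\to0$.

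Now keep $N$ fixed, let $n\to\infty$, and take any sequence of initial densities in $\calD_A$. We claim that, outside the strokes, fourth moments are bounded above and entropies are bounded below, uniformly in $n$.

Wherever these bounds hold, the relative entropy with respect to the standard Gaussian is bounded. The densities are then uniformly integrable, and the entropy inequality gives
\begin{equation}\label{eq:walls}
\mP(\xi\in\Gamma_n)=O(n^{-3}),\qquad\mE V_n^2=O(n^{-1}).
\end{equation}
If the bounds hold before stroke $k$, Lemma~\ref{lem:stroke} gives
\begin{equation}\label{eq:L4}
Z_k^+-\Theta_k(Z_k^-)\to0\quad\text{in }L^4.
\end{equation}
So the moment bound passes through the stroke. The entropy bound does too, by Lemma~\ref{lem:balance} with $c=c_0$ and the estimate $|L_tK|\le C(1+K)$. During a hold, the energy $H=H_0+V_n$ satisfies $L_t(1+H)^2\le3a(1+H)$. Hence $\|1+H\|_{L^2}$ grows at a rate of at most $3a/2$. Together with \eqref{eq:walls} at the start of the hold, this bounds the moments throughout it, and Lemma~\ref{lem:balance} bounds the entropy. The claim follows by induction. The same estimates give, with a constant independent of $N$,
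\begin{equation}\label{eq:end}
\limsup_{n\to\infty}\|H_0(Z_{Np}^-)\|_{L^2}\le CNR^2.
\end{equation}

\emph{Step 4: Comparison with the ideal engine.}
Pass to a subsequence along which the densities of all $Z_k^\pm$ converge weakly in $L^1$. The initial limit belongs to $\calD_A$. Let $\mu_t$ be the subprobability law of the ideal process started from it. We claim that every weak limit point $\rho_t$ of the actual densities satisfies
\begin{equation}\label{eq:dom}
\sum_\ell\int_{\Omega_\ell\times\mR^d}\varphi(\ell,v)\,\rho_t\,dz\ge\int\varphi\,d\mu_t
\end{equation}
for all Borel $\varphi\ge0$ that are even in $v$. At $t_k$ this is understood both before and after the stroke.

The claim holds initially. By \eqref{eq:L4}, a stroke transports the limit density by $\Theta_k$. It therefore preserves \eqref{eq:dom}, since $1_{D_k}\varphi(\ell+\Delta_k(v),\psi_kv)$ is again a nonnegative function of $(\ell,v)$ that is even in $v$.

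For a hold, it suffices to treat one chamber and one even $\varphi\in C_c^\infty$ with $\varphi\ge0$. By (A4), $u_r=P_{r,t}\varphi$ is even. On $\Omega^n_\ell\times\mR^d$ define
\[
\tilde u_r(\xi,v)=u_r\Big(\big(\sqrt{v_i^2+\chi_i(\xi_i)^2}\,\big)_{i=1}^d\Big).
\]
Evenness makes this function $C^2$ and gives $|\partial_iu_r|\le|v_i|\sup|\partial_i^2u_r|$. Its first two $v$-derivatives are thus bounded uniformly in $n$. The Hamiltonian motion conserves each $v_i^2+\chi_i^2$, so the part of the generator of order $1/\epsilon$ annihilates $\tilde u_r$. The remainder $(\partial_r+L_r)\tilde u_r$ vanishes on $\Omega_\ell$ and is $O(1+H)$ on the shell.

A particle can leave $\Omega^n_\ell$ only if $H$ reaches $n$. This has probability $O(1/n)$, because $H_r+a(t-r)$ is a nonnegative supermartingale. Apply It\^o's formula up to the exit time, on the event that the hold begins in $\Omega_\ell$. By \eqref{eq:walls} and the Cauchy--Schwarz inequality,
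\[
\mE[1_{\Omega_\ell}(\xi_t)\varphi(v_t)]\ge\mE[1_{\Omega_\ell}(\xi_r)u_r(v_r)]-o(1),
\]
where $r\to t_k$ is the start of the hold. This proves \eqref{eq:dom}.

\emph{Step 5: Heat and return.}
Below, $o(1)$ refers to $n\to\infty$. Terms $o(N)$ refer to $N\to\infty$ and are uniform over $\calD_A$. Let $\calQ_i$ be the mean heat absorbed in phase $i$ during the $N$ working periods. The strokes contribute $o(1)$, and the heat of a hold is its change in mean energy. By \eqref{eq:walls} and \eqref{eq:L4},
\[
\sum_i\calQ_i=\mE H_0(Z_{Np}^-)-\mE H_0(Z_0^-)+\sum_k\mE e_k(Z_k^-)+o(1).
\]
Apply \eqref{eq:dom} to $1_{D_k}(e_k+dR^2/2)$, and use \eqref{eq:good} and \eqref{eq:fail}. Failures cost at most $O(NR^2R^{-4})=o(N)$, so
\begin{equation}\label{eq:lower}
\liminf_n\Big[\sum_i\calQ_i-\mE H_0(Z_{Np}^-)\Big]\ge N\sum_iQ_i^\circ-o(N).
\end{equation}
Next apply \eqref{eq:dom} to $a-L_tK\ge0$. Fatou's lemma, \eqref{eq:good} and \eqref{eq:fail} give
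\begin{equation}\label{eq:upper}
\limsup_n\calQ_i\le NQ_i^\circ+o(N).
\end{equation}

We finish the block by gathering the particle back. Let $j_0=\lceil\log_2R'\rceil$. For $j=j_0,\dots,0$, hold the trap $V=4^{-j}|\xi|^2/2$ for $\lceil\log^2N\rceil$ periods. For large $n$, every frequency $2^{-j}/\epsilon_n$ exceeds $\omega_*$. The energy at the start of the first stage is at most $H_0(Z_{Np}^-)+C$, and each later switch multiplies the energy by at most four. By \eqref{eq:end} and Lemma~\ref{lem:relax}, for large $N$ every stage ends with $\mE H^2\le2A_0$. In particular, the final state has $\mE|z|^4\le8A_0$.

The return takes a time $O(N^{4/5}\log^2N)=o(N)$, so it adds at most $o(N)$ to the heat of any phase. The heat lost in a stage is at most the mean energy at its start. The total loss is thus at most $\mE H_0(Z_{Np}^-)+o(N)$. By \eqref{eq:lower}, the whole block absorbs at least $N\sum_iQ_i^\circ-o(N)$. By \eqref{eq:upper}, phase $i$ absorbs at most $NQ_i^\circ+o(N)$. Hence each phase absorbs at least $NQ_i^\circ-o(N)$.

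Fix $N$ so large that these errors, and the duration of the return, fit strictly within the remaining margin $\delta/2$. The sequence of initial densities was arbitrary, so the conclusions hold on all of $\calD_A$ once $n$ is large.
\end{proof}

\noindent\emph{Repeated operation.}
The state at the end of a block need not have a bounded density. We deal with this by a shift that is computed in advance.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $A_1=8(8A_0+d^2)$, and let $\mathcal K$ be the set of laws with $\mE|z|^4\le A_1+1$. Take the block of Lemma~\ref{lem:block} for
\[
A=\max\{m+2,\ 8(A_1+1+4d^2)\}.
\]
For $\zeta=(\zeta_\xi,\zeta_v)\in[0,1]^{2d}$, the \emph{shifted block} begins with the impulse $v\mapsto v+\zeta_v$ and evaluates all potentials at $\xi+\zeta_\xi$. Since the bath does not depend on position, this is the original block started from $z+\zeta$.

Fix a law in $\mathcal K$. We require $m+1$ inequalities of the shifted block: the $m$ heat bounds of Lemma~\ref{lem:block}, and $\mE|z|^4\le A_1$ at the end, in unshifted coordinates. Suppose that one of them failed on a set of $\zeta$ of volume at least $1/(m+2)$. For $\zeta$ uniform on that set and independent of $z$, the density of $z+\zeta$ would lie in $\calD_A$. Averaging the failed inequality would then contradict Lemma~\ref{lem:block}. Hence some $\zeta$ satisfies all $m+1$ inequalities.

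With $\epsilon$ and the block now fixed, replace the impulse by a uniform force acting for a short time. By Gronwall's inequality, the heats and the final moment change arbitrarily little, uniformly over $\mathcal K$ and $\zeta$. So every law in $\mathcal K$ admits a block that ends in $\mathcal K$ and absorbs at least $\tau(\bar q_i-2\delta)$ in phase $i$.

By Lemma~\ref{lem:relax}, the trap $V=|\xi|^2/2$ brings the initial law into $\mathcal K$ in finitely many periods. We then concatenate blocks indefinitely. Each shift depends only on the law at the start of its block, so the protocol is deterministic. The blocks have a fixed duration and uniformly Lipschitz forces, and each starts in $\mathcal K$, so the protocol is admissible. Since $\delta$ is arbitrary, $\bar q$ is attainable.
\end{proof}

\section{Examples: Non-Gaussian noise and collisions}

\noindent\emph{Gaussian noise.}
For the Langevin bath, $b=-\gamma v$, $\sigma=\sqrt{2\gamma T(t)}\,I$ and $J=0$. Let $\theta=d^{-1}\int|v|^2f$. Then $q_t(f)=d\gamma(T-\theta)$, and the Cram\'er--Rao inequality gives
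\[
s_t(f)=\gamma T\int\frac{|\nabla f|^2}{f}-d\gamma\ge d\gamma\Big(\frac T\theta-1\Big),
\]
with equality for $M_\theta$. The optimum in \eqref{eq:Phi} is at $\theta=\sqrt{cT}$, so
\begin{equation}\label{eq:gauss}
\Phi_t(c)=d\gamma\big(\sqrt{T(t)}-\sqrt c\big)^2.
\end{equation}
Theorem~\ref{thm:power} returns $d$ times the value \eqref{eq:var} of \cite{source}. For two temperatures of equal duration, \eqref{eq:tradeoff} becomes the endoreversible curve $\frac{d\gamma}4T_h\eta(\eta_C-\eta)/(1-\eta)$ of \cite{CY,DKL,CCFQ}, for $\eta\le\eta_C=1-T_c/T_h$.

\medskip\noindent\emph{Other white noises.}
Keep $b=-\gamma v$, and let $\sigma$ and $J$ be independent of $v$, with
\begin{equation}\label{eq:white}
\sigma\sigma^{\!\top}+\int JJ^{\top}d\Lambda=2\gamma T(t)I,\qquad T(t)>0.
\end{equation}
Given (A1), assumptions (A2) and (A3) hold automatically. The generator agrees with the Langevin generator on quadratic polynomials. Under a quadratic potential, the first two moments and the heat are therefore those of the Gaussian case. Testing with Maxwellians also shows that $\Phi_t(c)$ is at least \eqref{eq:gauss}.

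For $c>0$, take $\theta=\sqrt{cT}$ and $f\propto M_\theta e^{\alpha\cos(k\cdot v)}$. The Langevin value of $q_t-cs_t$ is stationary at $\alpha=0$. The actual value therefore exceeds \eqref{eq:gauss} by
\[
c\alpha e^{-\theta|k|^2/2}\!\int\!\big[\cos(k\cdot J)-1+\tfrac12(k\cdot J)^2\big]d\Lambda+O(\alpha^2).
\]
If jumps are present, this is positive for a suitable $k$ and small $\alpha>0$. At $c=0$, we have $\overline{\Phi_t(0)}=d\gamma\overline T>d\gamma\Var(\sqrt T)$. The minimum in \eqref{eq:maxP} is attained, so we obtain the following.

\begin{theorem}\label{thm:worst}
For linear friction and additive white noise satisfying \eqref{eq:white}, (A1) and (A4),
\begin{equation}
\boxed{\ d\gamma\Var(\sqrt T)\le\calP^*\le d\gamma\overline T.\ }
\end{equation}
Equality holds on the left if and only if the noise is Gaussian. Quadratic potentials never exceed the left side.
\end{theorem}

\noindent\emph{Shot noise.}
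The upper bound $d\gamma\overline T$ is the entire power injected by the noise, and sparse noise comes close to it. Take $d=1$ and $\sigma=0$, with standard normal kicks arriving at a constant rate $\nu\le\gamma$. Then $T=\nu/2\gamma$, and quadratic potentials yield no power. With $\theta=\int v^2f$ and $\tilde f=f*M_1$, we have $q(f)=\gamma(T-\theta)$ and
\[
s(f)=-\gamma+\nu\Big[\int f\log f-\int\tilde f\log f\Big].
\]

The first integral is at least $-\frac12\log(2\pi e\theta)$. Gibbs' inequality with the density $v^2f/\theta$ gives
\[
-\int\tilde f\log f\ge S(\tilde f)+\int\tilde f\log v^2-\log\theta.
\]
Here $S(\tilde f)\ge\frac12\log(2\pi e)$. Shifting a centered Gaussian increases its modulus stochastically, so $\int\tilde f\log v^2\ge\int M_1\log v^2>-\frac32$. Thus $s(f)\ge-\gamma-\frac32\nu\log(e\theta)$. By Jensen's inequality, every cycle with $\bar s\le0$ has $\bar\theta\ge e^{-1-2\gamma/(3\nu)}$.

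In the other direction, take $f=(1-\alpha)M_\alpha+\alpha M_1$ with $0<\alpha\le1$. This density belongs to $\calF$ and has $\theta\le\min(2\alpha,1)$. The bounds $\alpha M_1\le f\le(2\pi\alpha)^{-1/2}$ give $s(f)\le-\gamma+\nu(1-\frac32\log\alpha)$. The right side vanishes for $\alpha=e^{2/3-2\gamma/(3\nu)}$. By Theorem~\ref{thm:power},
\begin{equation}
0.7\,\frac\gamma\nu\,e^{-2\gamma/(3\nu)}\le1-\frac{\calP^*}{\gamma T}\le8\,\frac\gamma\nu\,e^{-2\gamma/(3\nu)}.
\end{equation}
For instance, when $\gamma/\nu=15$, more than $99\%$ of the injected power can be converted to work without measuring the particle.

\medskip\noindent\emph{Thermal collisions.}
In the strong collision model, the velocity is redrawn from $M_{T(t)}$ at rate $\nu$. We take $T$ piecewise continuous and bounded away from zero, so that (A1)--(A4) hold. Here
\[
q_t(f)-cs_t(f)=\nu\int(M_T-f)(K+c\log f)\,dv,
\]
which is strictly concave in $f$ for $c>0$. Its stationary point is $f=M_T/Y$, where $Y(v)>0$ solves
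\[
Ye^{Y}=\beta\,e^{(1/c-1/T)K}
\]
and $\beta$ normalizes $f$. The derivative of $-\log f$ with respect to $K$ is $1/T+(1/c-1/T)/(1+Y)$, from which $f\in\calF$ follows. Since $K+c\log f-cY$ is constant,
\[
\Phi_t(c)=\nu c\Big(\int M_TY\,dv-1\Big).
\]
For $\nu=2\gamma$, this bath obeys the same law of heat transfer as the Langevin bath, and the best Maxwellian gives exactly \eqref{eq:gauss}. The optimizer is not Maxwellian unless $c=T$. Consequently, $\calP^*>d\gamma\Var(\sqrt T)$ for every nonconstant profile. The temperature profile and the law of heat transfer thus do not determine the maximum power.

\section{Concluding remarks}

For baths satisfying (A1)--(A4), the optimization over time-varying potentials reduces to an optimization over velocity distributions, one instant at a time. The instants are coupled only through the balance of entropy over a cycle. The variance formula \eqref{eq:var} arises when the optimal distributions are Maxwellian, and in the non-Gaussian examples above they are not.

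The limits are suprema over potentials of unrestricted stiffness and complexity. Our protocols repeat a block that spans many periods of the bath, with a small precomputed shift from one block to the next. It would be useful to know how much of $\calP^*$ can be reached with a few chambers and a prescribed stiffness. The upper bounds do not use the symmetry (A4), but we have not shown them to be sharp without it. Baths with memory, position dependence or velocity-dependent collision rates also lie outside the present analysis.

\end{document}
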